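# Entropy Regularization of Deep Networks: A Sharp Threshold for Learning from Logarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

Entropy regularization favors classifiers that are confident on unlabeled data. We determine how many labels this preference saves for neural networks of fixed depth and arbitrary width, whose weight matrices have Frobenius norms with product at most $B$. The learner must match the best value of the classification error plus $\lambda$ times the conditional entropy. There is an explicit critical weight $\lambda^*$, which depends on $B$ alone. In dimension $d$, order $\log d$ labels and order $d$ unlabeled examples suffice when $\lambda\ge\lambda^*$, and the logarithm is optimal at $\lambda^*$. Order $d$ labels are necessary when $\lambda<\lambda^*$, and also at $\lambda^*$ if unlabeled data are withheld. No mixture model, manifold or expansion property is assumed. The result covers all subgaussian inputs, as well as linear images of independent heavy-tailed features. It follows from a central limit theorem showing that there are only polynomially many essentially different networks of low entropy.

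## 1 Introduction

Grandvalet and Bengio [2006] proposed to use unlabeled data by penalizing the conditional entropy of a probabilistic classifier. Their criterion needs no model of the input density and applies to nonlinear models. Their argument for it, however, draws on parametric mixtures, because no general result related low entropy to the value of unlabeled data. They also noted that some assumption on the distribution is unavoidable.

This paper supplies such a result. The difficulty is that low entropy does not identify a classifier. On the discrete cube, every coordinate defines a confident classifier, and every point is a cluster of its own. A wide network might be confident in exponentially many incompatible ways, in which case unlabeled data would save almost nothing. We prove that the number of ways is polynomial in the dimension, so that logarithmically many labels select among them. We also find the exact weight that entropy must receive for this to hold.

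Section 2 states the results, and section 3 describes the learning algorithm. Earlier work is discussed in section 4. Section 5 gives the distributions that establish the lower bounds. The proofs of the upper bounds follow the conclusion, in sections 7 and 8.

## 2 The Value of Low Entropy

### 2.1 Model and Criterion

Examples are pairs $(X,y)\in\mathbb R^d\times\{-1,1\}$, with $d\ge2$. A score $f$ defines the posterior $P_f=1/(1+e^{-f})$ and the decision $\operatorname{sign}f$, where $\operatorname{sign}0=-1$. Its error and its conditional entropy are

$$R(f)=P(\operatorname{sign}f(X)\ne y),\qquad H(f)=\mathbf E\,h(f(X)),\qquad h(t)=\ln(1+e^{-|t|})+\frac{|t|}{1+e^{|t|}} .$$

Since $h'(t)=-te^t/(1+e^t)^2$, the even function $h$ is 1-Lipschitz and decreases with $|t|$.

Let $\mathcal N_1$ be the set of functions $v\cdot x+b$ with $|v|\le1$. Let $\mathcal N_{\ell+1}$ be the set of finite convex combinations of functions $\rho\circ g$, where $g\in\mathcal N_\ell$ and $\rho:\mathbb R\to\mathbb R$ is 1-Lipschitz. Our model is $B\mathcal N_L$, for $B>0$ and $L\geq 1$. For $L=1$ it is logistic regression under a norm constraint.

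The model contains every network with $L$ weight matrices, 1-Lipschitz activations, arbitrary widths and biases, and

$$\|W_1\|_F\cdots\|W_L\|_F\le B . \tag{1}$$

Indeed, let $\gamma^1$ be the vector of row norms of $W_1$, and let $\gamma^{\ell+1}=|W_{\ell+1}|\gamma^\ell$, with entrywise absolute values. By induction, the input to unit $i$ of layer $\ell$ is constant or belongs to $\gamma^\ell_i\mathcal N_\ell$. Moreover $|\gamma^\ell|\le\prod_{j\le\ell}\|W_j\|_F$. The product (1) is the quantity that weight decay controls.

A learner receives $l$ labeled and $u$ unlabeled independent examples. It returns a decision rule $\hat c$, which may be randomized. We ask that

$$\mathbf E\,R(\hat c)\le\inf_{f\in B\mathcal N_L}\{R(f)+\lambda H(f)\}+\varepsilon . \tag{2}$$

The infimum is the population entropy regularization criterion, with the error in place of the logarithmic loss. The requirement becomes stronger as $\lambda$ decreases.

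### 2.2 Which Inputs Are Covered?

We assume nothing about the labels. To state the assumption on the inputs, fix a positive function $\omega$ on $(0,1]$ with $\omega(s)\to0$ as $s\to0$. We write $I(\cdot\,;\cdot)$ for mutual information, $\|\cdot\|$ for the operator norm, and $G$ for a standard Gaussian variable or vector.

**Definition.** A centered random vector $X$ with $\|\operatorname{Cov}X\|\le1$ is *$\omega$-diffuse* if the following hold for every $s\in(0,1]$.

- **(D1)** If $\Pi$ is an orthogonal projection of rank $n$, and $Z$ is a finitely valued variable with $I(X;Z)\le sn$, then $\mathbf E\,|\Pi\,\mathbf E[X|Z]|^2\le\omega(s)\,n$.
- **(D2)** If $A\succeq0$, $\operatorname{tr}A\le1$ and $\|A\|\le s$, then $P(X^\top AX>1+\omega(s))\le\omega(s)$.

Condition (D1) says that little information per coordinate explains little variance per coordinate. Condition (D2) is a one-sided law of large numbers, which fixes the scale. Inputs that become diffuse after division by $\kappa$ are handled by replacing $B$ with $\kappa B$. In both examples below, $\omega$ does not depend on $d$.

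**Subgaussian inputs.** Suppose that $\mathbf Ee^{\theta\cdot X}\le e^{|\theta|^2/2}$ for all $\theta$. The variational formula for relative entropy gives $\mathbf E|\mathbf E[X|Z]|^2\le2I(X;Z)$, which proves (D1). For $0\le ts\le1/4$,

$$\mathbf Ee^{tX^\top AX}=\mathbf Ee^{\sqrt{2t}\,G\cdot A^{1/2}X}\le\det(I-2tA)^{-1/2}\le e^{t+2t^2s}.$$

Markov's inequality with $t=s^{-1/2}$, for small $s$, proves (D2). From now on, $\omega$ is taken large enough to cover these inputs, which we call 1-subgaussian.

**Heavy-tailed inputs.** Let $X=T\xi$ with $\|T\|\le1$. Suppose that the $\xi_a$ are independent and centered, with $\mathbf E\xi_a^2\le1$ and $\mathbf E|\xi_a|^{2+\eta}\le M$ for fixed $\eta,M>0$. Write $\xi=\xi'+\xi''$, where $\xi'_a$ is the centered truncation of $\xi_a$ at level $r=s^{-1/8}$. Then $\xi'/r$ is 1-subgaussian and $\|\operatorname{Cov}\xi''\|\le Mr^{-\eta}$.

We may take $Z$ independent of $\xi$ given $X$. The left side of (D1) is then at most $(4r^2s+2Mr^{-\eta})n$. For $A'=T^\top AT$, the form $\xi'^\top A'\xi'$ has mean at most 1 and variance $O(r^4s)$, while $\xi''^\top A'\xi''$ has mean at most $Mr^{-\eta}$. This proves (D2).

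### 2.3 How Many Labels Are Needed?

The critical weight is

$$\lambda^*=\frac1{2\,\mathbf E\,h(BG)} . \tag{3}$$

Since $\int h=\pi^2/3$, it is asymptotic to $3\sqrt{2\pi}\,B/(2\pi^2)\approx0.38B$ for large $B$.

**Theorem 1.** *Fix $L$, $B$, $\omega$, $\lambda\ge0$ and $\varepsilon>0$. Consider learners that satisfy (2) for every distribution whose input is $\omega$-diffuse. As $d\to\infty$:*

1. *If $\lambda\ge\lambda^*$, there is such a learner with $l=O(\log d)$ and $u=O(d)$.*
2. *If $\lambda<\lambda^*$ and $\varepsilon<(1-\lambda/\lambda^*)/2$, every such learner has $l=\Omega(d)$, whatever $u$ is.*
3. *If $\lambda h(B)+\varepsilon<1/2$, every such learner has $l=\Omega(\log d)$, whatever $u$ is, and has $l=\Omega(d)$ if $u=0$.*

The function $s\mapsto h(\sqrt s)$ is strictly convex, so $\lambda^*h(B)<1/2$ by Jensen's inequality. Part 3 therefore applies at $\lambda=\lambda^*$ for small $\varepsilon$. At this weight, the number of labels needed is $\Theta(\log d)$ with unlabeled data and $\Omega(d)$ without them.

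As a special case, suppose that some $f\in B\mathcal N_L$ satisfies $yf(X)\ge1$ almost surely. The score $Tf$ has no error and has entropy at most $h(T)$. This decays exponentially in $T$, while the critical weight for the bound $TB$ grows linearly. Hence *data separated with a margin by a network obeying (1) can be classified to any fixed accuracy from $O(\log d)$ labels.*

### 2.4 Why Are Confident Networks Few?

The reason for the saving is a bound on the number of classifiers whose disagreement exceeds what their entropy accounts for.

**Theorem 2.** *For all $L,B,\omega,\varepsilon$ there is $C$ with the following property. Let $X$ be $\omega$-diffuse in $\mathbb R^d$, and let $f_1,\dots,f_m\in B\mathcal N_L$ satisfy*

$$P\big(\operatorname{sign}f_i(X)\ne\operatorname{sign}f_j(X)\big)>\lambda^*\,\frac{H(f_i)+H(f_j)}2+\varepsilon\qquad(i\ne j).$$

*Then $m\le d^C$.*

Theorems 1 and 2 rest on a statement about the first layer. We write $\mathcal W$ for the Wasserstein distance of order one.

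**Theorem 3.** *For all $k$, $\omega$ and $\alpha>0$ there is $C$ with the following property. Let $X$ be $\omega$-diffuse in $\mathbb R^d$. Let $\nu$ be a finitely supported law on $k\times d$ matrices whose rows have norm at most 1. Then there is a set $\mathcal S$ with $\nu(\mathcal S)\ge d^{-C}$ such that, for all $x$ outside a set of $X$-probability at most $\alpha$, the law of $Vx$ under $V\sim\nu(\cdot|\mathcal S)$ is within $\mathcal W$-distance $\alpha$ of a Gaussian law whose coordinates have variance at most 1.*

The Gaussian law depends on $x$ and may be degenerate. Thus any family of networks has a polynomial fraction whose scores, at a typical input, are distributed almost as a Lipschitz function of a Gaussian vector. By Gaussian isoperimetry, such scores cannot often take both signs without often being close to zero. Disagreement therefore forces entropy, at the rate (3).

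## 3 Learning Algorithm

The algorithm uses the unlabeled examples to build a list of decision rules, and the labeled examples to choose one. We describe it for accuracy $9\varepsilon$.

### 3.1 Candidate Rules

Put $\tau=\min(1,\varepsilon/\lambda^*)$. A rule $c$ takes one of three actions at each input: predict $+$, predict $-$, or toss a coin, which we denote by $0$. Against a score $s$, the actions have costs

$$\ell(+,s)=\mathbf 1\{s\le\tau\},\qquad\ell(-,s)=\mathbf 1\{s\ge-\tau\},\qquad\ell(0,s)=\tfrac12 .$$

Lemma 7 below gives a set $\mathcal F\subset B\mathcal N_L$ of $e^{O(d)}$ networks, independent of the distribution, that approximates every posterior of the model. A *committee* is a tuple $(f_1,\dots,f_t)\in\mathcal F^t$, where $t=\lceil\varepsilon^{-2}\rceil$. At $x$ it takes an action $a$ minimizing $\sum_i\ell(a,f_i(x))$, with ties broken in a fixed order.

For a committee $c$ and $f\in\mathcal F$, define

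$$\Xi(c,f)=\mathbf E\,\ell(c(X),f(X))-\lambda^*H(f). \tag{4}$$

This quantity involves no label.

### 3.2 Listing and Selection

1. Estimate $\Xi$ by its average $\hat\Xi$ over the unlabeled examples.
2. Find a shortest list of committees such that every $f\in\mathcal F$ has a listed $c$ with $\hat\Xi(c,f)\le5\varepsilon$. If no such list exists, use an arbitrary committee.
3. Return the listed committee with the smallest error on the labeled examples, counting a coin toss as half an error.

A network of low entropy must be reproduced accurately by the list, while one of high entropy imposes little constraint. We prove that the list has length $d^{O(1)}$ with high probability. Step 2 is an exhaustive search, and we make no claim of computational efficiency.

## 4 Related Results

### 4.1 Generative Models and Cluster Assumptions

The value of unlabeled data is classical for identifiable mixtures [Castelli and Cover, 1996]. Frei et al. [2022] show that self-training learns rotationally symmetric mixtures from $O(d)$ labels. Cao and Vempala [2023] recover a hyperplane without labels when a band is removed from an affine image of a symmetric log-concave product.

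Nonparametric analyses assume that labels are simple on connected regions of high density [Rigollet, 2007, Singh et al., 2008]. The analysis of deep networks by Wei et al. [2021] assumes that each class has an expansion property. Assumptions of this kind make the relevant partition identifiable from the inputs. A diffuse distribution may instead admit many unrelated confident partitions.

### 4.2 Compatibility and Covers

Our algorithm follows the cover-then-select scheme of Benedek and Itai [1991] and Balcan and Blum [2010]. The latter work is the closest to ours in purpose. It bounds the number of labels by the logarithm of a covering number of the hypotheses compatible with the input distribution. Our contribution is to bound such a covering number for networks, uniformly over a nonparametric class of inputs, and with the optimal weight on entropy. Golovnev et al. [2019] and Göpfert et al. [2019] study other separations between supervised and semi-supervised learning.

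### 4.3 Norm-Based Bounds

Supervised bounds for norm-constrained networks do not depend on the width [Bartlett, 1998, Golowich et al., 2018]. Under (1) they scale with $B^2\mathbf E|X|^2$, which equals $B^2d$ for standardized inputs. Sabato et al. [2013] prove a lower bound of order $d$ for linear margin error minimization on standardized independent subgaussian features. Theorem 1 replaces this factor $d$ by $\log d$.

### 4.4 Gaussian Projections

Sudakov [1978] and Diaconis and Freedman [1984] showed that most projections of a well-spread point cloud are nearly Gaussian, when the projecting vector is Gaussian or uniform on the sphere. In Theorem 3 the projecting vector is the input $X$. It may be discrete, have dependent coordinates, and be adapted to the cloud. On the uniform cube, polynomial counts in the spirit of Theorem 2 come from junta theorems [Friedgut, 1998], whose proofs use the product structure.

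Our proof borrows several ideas.

- Lemma 1 uses the information bottleneck objective [Tishby et al., 1999] and the convex envelope description of strong data processing [Anantharam et al., 2013]. Related decompositions at small information cost appear in Austin [2018] and Eldan [2020].
- Lemma 2 iterates the Poincaré inequality on adapted polynomials, as in Li and Liu [2022]. Bizeul et al. [2026] prove cumulant bounds of the same form for log-concave laws.
- Lemma 3 is a quantitative form of a theorem of Marcinkiewicz [1939]. Michelen and Sahasrabudhe [2019] develop the link between zero-free regions and normal approximation.
- Lemma 7 applies Maurey's sampling argument layer by layer, as in Bartlett [1998].

## 5 Hard Distributions

This section proves parts 2 and 3 of Theorem 1, using linear scores and 1-subgaussian inputs. It then shows that two natural relaxations of the hypotheses fail. We identify a randomized rule with its mean prediction $c(x)\in[-1,1]$, so that $R(c)=(1-\mathbf E[yc(X)])/2$.

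### 5.1 A Hidden Direction

Let $w$ be uniform on the unit sphere, and let $q$ be a density on $[0,\infty)$. Draw $y$ uniformly and $t\sim q$, and put $X=ytw+(I-ww^\top)G$. Let $P_0$ be the law under which $X$ is standard Gaussian and $y$ is an independent uniform sign. Given $w$, the example has density $r(yw\cdot x)$ with respect to $P_0$, where $r$ is the ratio of $q$ to the standard normal density. In both uses below, $r$ is bounded and has bounded variation.

For a fixed rule $c$, the correlation $a_c(w)=\mathbf E_0[yc(X)r(yw\cdot X)]$ is odd in $w$. Along a great circle, $w\cdot G$ crosses a given level at most twice. By rotation invariance, that level separates $w\cdot G$ from $w'\cdot G$ with probability at most $\angle(w,w')/\pi$. Hence $a_c$ is Lipschitz, with a constant depending only on the variation of $r$. Concentration on the sphere [Ledoux, 2001] gives $\mathbf Ee^{sa_c(w)}\le e^{C_qs^2/d}$ for all $s$.

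Suppose that the unlabeled sample is absent or independent of $w$. Compare the joint law of $w$ and the data with the law in which the labeled examples come from $P_0$. The relative entropy is at most $l\ln\|r\|_\infty$, and under the second law $\hat c$ is independent of $w$. The variational formula gives $s\,\mathbf Ea_{\hat c}(w)\le l\ln\|r\|_\infty+C_qs^2/d$. Optimizing in $s$,

$$\mathbf ER(\hat c)\ge\tfrac12-C_q'\sqrt{l/d}. \tag{5}$$

**Weights below the threshold.** Let $q$ be the half-normal density. Then $X$ is standard Gaussian for every $w$. The score $Bw\cdot x$ has no error and has entropy $1/(2\lambda^*)$. Comparing (2) with (5) proves part 2.

**No unlabeled data.** Let $q$ be uniform on $[1-\eta,1]$. Then $X$ is 1-subgaussian. The score $Bw\cdot x$ has no error and has entropy at most $h((1-\eta)B)$. For small fixed $\eta$, (5) proves the second claim of part 3.

### 5.2 The Cube

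Let $X$ be uniform on $\{-1,1\}^d$ and $y=X_j$, with $j$ uniform. The score $Bx_j$ has no error and has entropy $h(B)$. Given all sampled inputs and the learner's random choices, at most $2^l$ rules can be returned. Each satisfies $\sum_j(\mathbf E[c(X)X_j])^2\le1$ by Bessel's inequality. The mean correlation is therefore at most $\sqrt{2^l/d}$. Thus (2) forces $l\ge\log_2d-O(1)$, which completes part 3.

### 5.3 Weaker Hypotheses

Assume again that $\lambda h(B)+\varepsilon<1/2$. Suppose that the inputs fall into $N$ equally likely groups, and that the labels of each group can be flipped independently while some score of the model keeps $yf(X)=B$. For random flips, every learner has error at least $(1-l/N)/2$. Hence (2) forces $l=\Omega(N)$.

**A covariance bound is not enough.** Let $X$ be uniform on the points $\pm\sqrt d\,e_i$, so that $\operatorname{Cov}X=I$. The scores $B\sigma\cdot x/\sqrt d$, with $\sigma\in\{-1,1\}^d$, give $N=d$.

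**The Frobenius norm is the weakest Schatten norm that works.** Replace $\|W_1\|_F$ in (1) by the Schatten norm of order $p\in(2,\infty]$. Form $N=\lfloor d/m\rfloor$ blocks of $m=\lceil2d^{1/2+1/p}\rceil$ coordinates. Let $X$ have independent uniform signs on one random block and vanish elsewhere. This input is 1-subgaussian. The score

$$f(x)=\frac Bm\sum_{z=1}^N\sigma_z\sum_{i\in\text{block }z}|x_i|$$

equals $B\sigma_z$ on group $z$. It is a ReLU network whose first layer stacks $I$ and $-I$, and the product of its two norms is at most $2Bd^{1/2+1/p}/m\le B$. Thus $\Omega(d^{1/2-1/p})$ labels are necessary.

## 6 Conclusion

Together with a bound on Frobenius norms, low entropy reduces the number of labels from linear to logarithmic in the dimension. This holds for networks of any fixed depth and any width, without a model of the input density. The weight that entropy must receive is exactly (3), and the hardest case is a linear classifier on Gaussian inputs.

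The theorem determines the dependence on $d$ and the threshold in $\lambda$. Its constants grow very rapidly with $B$, $L$ and $1/\varepsilon$. It concerns the algorithm of section 3, and does not assert that gradient descent on the regularized likelihood achieves the same saving. We leave open whether (D1) can be replaced by a bound on directional moments of some order above two.

## 7 Proof of Theorem 3

We approximate $X$ by a martingale whose increments have small cumulant tensors, and then prove a central limit theorem for its projections. In this section, $C_0$ denotes an absolute constant and $C_K$ a constant depending only on $K$. Tensors carry the Euclidean norm.

### 7.1 Regular Laws

Let $K\ge1$. A finitely supported random vector $D$, or its law, is *$K$-regular* if $\mathbf Ee^{\theta\cdot D}\le e^{K|\theta|^2/2}$ for all $\theta$, and if $Y=D+\sqrt K\,G$, with $G$ independent of $D$, satisfies

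$$\operatorname{Var}\varphi(Y)\le2K\,\mathbf E|\nabla\varphi(Y)|^2\quad\text{for every polynomial }\varphi. \tag{6}$$

Such a vector is centered and has covariance at most $KI$.

**Lemma 1.** *Every finitely supported law $\mu$ on $\mathbb R^d$ is a finite mixture $\sum_zp_z\mu_z$ of translates of $K$-regular laws, with $\sum_zp_z\mathrm{KL}(\mu_z\|\mu)\le K^{-1}\int|x|^2d\mu$.*

*Proof.* For a law $\nu$ on the support of $\mu$, let $I(\nu)$ be the mutual information between $\xi\sim\nu$ and $\xi+\sqrt KG$. Put $\mathcal E(\nu)=\mathrm{KL}(\nu\|\mu)+2I(\nu)$. This function is continuous on a simplex, so the convex hull of its graph is compact. Hence some finite decomposition $\mu=\sum p_z\mu_z$, with positive weights, minimizes $\sum p_z\mathcal E(\mu_z)$. The minimum is at most $2I(\mu)\le K^{-1}\int|x|^2d\mu$, which gives the stated bound.

Fix $z$ and let $\gamma=N(0,KI)$. For $\nu\ll\mu_z$,

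$$I(\nu)=\int\mathrm{KL}(\delta_x*\gamma\|\mu_z*\gamma)\,d\nu(x)-\mathrm{KL}(\nu*\gamma\|\mu_z*\gamma).$$

Thus $\mathcal E$ differs by an affine function from

$$\Psi(\nu)=\mathrm{KL}(\nu\|\mu_z)-2\,\mathrm{KL}(\nu*\gamma\|\mu_z*\gamma).$$

For small $t>0$, write $\mu_z=t\nu+(1-t)\nu_t$. Minimality gives $t\Psi(\nu)+(1-t)\Psi(\nu_t)\ge0$. Since $\Psi(\nu_t)\le\mathrm{KL}(\nu_t\|\mu_z)=O(t^2)$, we obtain $\Psi(\nu)\ge0$.

This inequality is invariant under translation, so assume that $\xi\sim\mu_z$ is centered. Put $Y=\xi+\sqrt KG$ and $\bar\varphi(x)=\mathbf E\varphi(x+\sqrt KG)$. For bounded or linear $\varphi$, take $\nu$ proportional to $e^{2\bar\varphi}\mu_z$. Then $\Psi(\nu)\ge0$ and the variational formula give

$$\ln\mathbf Ee^{2\bar\varphi(\xi)}=2\int\varphi\,d(\nu*\gamma)-\mathrm{KL}(\nu\|\mu_z)\le2\ln\mathbf Ee^{\varphi(Y)}. \tag{7}$$

For linear $\varphi$, (7) shows that $\Lambda(\theta)=\ln\mathbf Ee^{\theta\cdot\xi}$ satisfies $\Lambda(\theta)\le2\Lambda(\theta/2)+K|\theta|^2/4$. Iterating gives $\Lambda(\theta)\le K|\theta|^2/2$.

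For bounded $\varphi$, apply (7) to $t\varphi$ and expand to second order in $t$. This gives $\operatorname{Var}\bar\varphi(\xi)\le\frac12\operatorname{Var}\varphi(Y)$, which extends to polynomials by truncation. Therefore $\operatorname{Var}\varphi(Y)\le2\,\mathbf E\operatorname{Var}(\varphi(Y)|\xi)$, and the Gaussian Poincaré inequality gives (6). ∎

**Lemma 2.** *For $m\ge3$, the cumulant tensor $\kappa_m$ of a $K$-regular vector in $\mathbb R^d$ satisfies $|\kappa_m|\le\sqrt d\,(2K)^{m/2}(m-1)!$.*

*Proof.* The vector $Y$ in (6) has the same cumulants of order at least three. Define symmetric tensors $A_m(y)$ by the expansion

$$\frac{e^{\theta\cdot y}}{\mathbf Ee^{\theta\cdot Y}}=\sum_m\frac{\langle A_m(y),\theta^{\otimes m}\rangle}{m!}$$

near $\theta=0$. Comparing coefficients gives $\mathbf EA_m(Y)=0$ for $m\ge1$, and $\mathbf E[Y_aA_{m-1}(Y)]=\kappa_m(e_a,\cdot)$. For a symmetric tensor $T$, it also gives $\partial_a\langle T,A_m\rangle=m\langle T(e_a,\cdot),A_{m-1}\rangle$.

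By (6) and induction, $\mathbf E\langle T,A_m(Y)\rangle^2\le(2K)^m(m!)^2|T|^2$. Since $\mathbf EY_a^2\le2K$, the Cauchy–Schwarz inequality gives $|\kappa_m(e_a,\cdot)|\le(2K)^{m/2}(m-1)!$. It remains to sum the squares over $a$. ∎

### 7.2 Projections of a Regular Law

The factor $\sqrt d$ in Lemma 2 becomes harmless only at orders $m$ of size $\log d$. The next lemma shows that these orders suffice.

**Lemma 3.** *Let $\xi$ be a real 1-subgaussian variable, and let $n\ge3$. If $|\kappa_m(\xi)|\le(m-1)!\,\varrho^m$ for $n<m\le2n$, then for all real $t$,*

$$\big|\mathbf Ee^{it\xi}-e^{-t^2\operatorname{Var}\xi/2}\big|\le C_0(1+|t|)^3(\varrho+n^{-1/2}).$$

*Proof.* The entire function $M(\zeta)=\mathbf Ee^{\zeta\xi}$ satisfies $M(0)=1$ and $|M(\zeta)|\le e^{|\zeta|^2/2}$. By Jensen's formula, it has at most $e^2r^2/2$ zeros of modulus at most $r$. Let $z_1,z_2,\dots$ be the reciprocals of the zeros, with multiplicity and in decreasing order of modulus, padded with zeros if needed. Then $|z_j|\le2/\sqrt j$. Hadamard's factorization reads

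$$M(\zeta)=e^{\zeta^2\operatorname{Var}\xi/2}\prod_j(1-z_j\zeta)\,e^{z_j\zeta+z_j^2\zeta^2/2}. \tag{8}$$

In particular, $\sum_jz_j^m=-\kappa_m(\xi)/(m-1)!$ for $m\ge3$.

We use Turán's second main theorem [Montgomery, 1994, chapter 5]. It states that, for complex $z_1,\dots,z_n$ with $|z_1|$ largest and any integer $m_0\ge0$, some integer $m\in(m_0,m_0+n]$ satisfies

$$\Big|\sum_{j\le n}z_j^m\Big|\ge\Big(\frac n{8e(m_0+n)}\Big)^n|z_1|^m .$$

Take $m_0=n$. Since $\sum_{j>n}|z_j|^m\le n(2/\sqrt n)^m\le(4/\sqrt n)^m$, we obtain $|z_1|\le16e(\varrho+4/\sqrt n)$. Moreover,

$$\sum_j|z_j|^3\le\int_0^\infty\min(|z_1|,2/\sqrt x)^3\,dx=12|z_1| .$$

Put $\beta=12(1+|t|)^3|z_1|$. If $\beta\le1$, the infinite product in (8) at $\zeta=it$ equals $e^w$ with $|w|\le\beta$, so the difference to be bounded is at most $2\beta$. If $\beta>1$, that bound is trivial. ∎

Call a random vector $U$ in the unit ball *$(\delta,p)$-spread* if $P(|\theta\cdot U|>\delta)\le p$ whenever $|\theta|\le1$. Orthogonal projections preserve this property.

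**Lemma 4.** *Let $D$ be $K$-regular in $\mathbb R^d$, with covariance $\Sigma$. Put $\Delta(v)=|\mathbf Ee^{iv\cdot D}-e^{-v^\top\Sigma v/2}|$. Then $\Delta(v)\le C_K|v|^3$ for all $v$. If $\delta\le1/3$, $n\ge1/\delta$ is an integer, and $U$ is $(\delta,\delta^{4n})$-spread, then $\Delta(U)\le C_K\sqrt\delta$ with probability at least $1-d\,4^{-n}$.*

*Proof.* The first bound follows from Taylor's formula and the subgaussian bound on third moments.

By Lemma 2, $\kappa_m(v\cdot D/\sqrt K)/(m-1)!=\langle T_m,v^{\otimes m}\rangle$, where $|T_m|^2\le d\,2^m$. Let $U'$ be an independent copy of $U$. For $n<m\le2n$,

$$\mathbf E\langle T_m,U^{\otimes m}\rangle^2\le|T_m|^2\,|\mathbf EU^{\otimes2m}|=|T_m|^2\big(\mathbf E(U\cdot U')^{2m}\big)^{1/2}\le\sqrt2\,d\,(2\delta)^m .$$

By Markov's inequality and a union bound, $|\langle T_m,U^{\otimes m}\rangle|\le(8\delta)^{m/2}$ for all these $m$, except with probability at most $d\,4^{-n}$. Apply Lemma 3 with $\varrho=\sqrt{8\delta}$ and $t=\sqrt K$. ∎

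### 7.3 Martingale Approximation

**Lemma 5.** *For all $\omega$ and $\beta>0$ there is $K$ with the following property. Let $X$ be $\omega$-diffuse in $\mathbb R^d$, and let $A\succeq0$ have trace at most 1. On an extension of the probability space, there are finite $\sigma$-fields $\mathcal B_1\subset\dots\subset\mathcal B_{J+1}$ with $J\le d$, projections $\Pi_1,\dots,\Pi_J$ onto mutually orthogonal subspaces, and vectors $D_j$ in the range of $\Pi_j$, such that:*

- *$D_j$ is $\mathcal B_{j+1}$-measurable and is $K$-regular conditionally on $\mathcal B_j$;*
- *the sum $D=\sum_jD_j$ satisfies $\mathbf E(X-D)^\top A(X-D)\le\beta$.*

*Proof.* Use an eigenbasis of $A$, ordered so that $A_{11}\ge\dots\ge A_{dd}$. We choose $\eta>0$ and integers $q,r\ge2$ at the end.

*Blocks.* Divide the indices into the scales $[q^i,q^{i+1})$, $i\ge0$. For some residue class of $i$ modulo $r$, the corresponding scales carry at most $1/r$ of the trace. Discard them. The other indices form maximal intervals $I_1<\dots<I_J$, with coordinate projections $\Pi_j$. If $m_j=\min I_j$, then $|I_j|\le q^rm_j$, and all indices in earlier intervals are smaller than $m_j/q$.

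*Quantization.* Round each coordinate of $X$ toward zero to a multiple of $\eta$, and clip it at a sufficiently large multiple. The resulting vector $X'$ is finitely valued, with $|X'_a|\le|X_a|$ and $\mathbf E(X_a-X_a')^2\le2\eta^2$. Each $X'_a$ has Shannon entropy at most $c_\eta=\frac12+\ln\sum_{z\in\eta\mathbb Z}e^{-z^2/2}$.

*Filtration.* Let $\mathcal H_{j-1}$ be the history $(Z_i,\Pi_iX')_{i<j}$. Apply Lemma 1 to the conditional law of $\Pi_jX'$ given $\mathcal H_{j-1}$. Draw the mixture index $Z_j$ from its posterior given $(\mathcal H_{j-1},\Pi_jX')$, using fresh randomness. Set

$$\mathcal B_j=\sigma(\mathcal H_{j-1},Z_j),\qquad\mathcal B_{J+1}=\sigma(\mathcal H_J),\qquad D_j=\Pi_jX'-\mathbf E[\Pi_jX'|\mathcal B_j].$$

The first assertion then holds. Given $(\mathcal H_{i-1},\Pi_iX')$, the index $Z_i$ is independent of $X$. The chain rule and Lemma 1 therefore give

$$I(X;\mathcal H_{j-1},Z_j)\le c_\eta\frac{m_j}q+\frac{|I_j|}K\le s\,m_j,\qquad s=\frac{c_\eta}q+\frac{q^r}K .$$

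*Error.* Put $b_a=\mathbf E(\mathbf E[X_a|\mathcal B_j])^2$ for $a\in I_j$, and $b_a=0$ for discarded $a$. Fix $n$. For each $j$ with $m_j\le n$, let $n_j=\max(I_j\cap[1,n])$. By (D1), applied to the first $n_j$ coordinates, the sum of $b_a$ over $I_j\cap[1,n]$ is at most $\omega(s)n_j$. The $n_j$ grow at least by a factor of two, so $\sum_{a\le n}b_a\le2\omega(s)n$. Since the $A_{aa}$ are nonincreasing, summation by parts yields $\sum_aA_{aa}b_a\le2\omega(s)$.

For $a\in I_j$,

$$X_a-D_a=(X_a-X'_a)-\mathbf E[X_a-X'_a|\mathcal B_j]+\mathbf E[X_a|\mathcal B_j],$$

so its second moment is at most $4\eta^2+2b_a$. As $A$ is diagonal,

$$\mathbf E(X-D)^\top A(X-D)\le1/r+4\eta^2+4\omega(s).$$

Choose $r$ and $\eta$, then $q$, and then $K$, so that $s\le1$ and this bound is at most $\beta$. ∎

### 7.4 The Gaussian Limit

**Lemma 6.** *For all $k$ and $\alpha>0$ there is $\eta>0$ with the following property. Let $\pi$ be a law on $\mathbb R^k$, with characteristic function $\hat\pi$, whose coordinates have second moments at most $1+\eta$. Suppose that for some $S\succeq0$, the average of $|\hat\pi(t)-e^{-t^\top St/2}|$ over $\{|t|_1\le1/2\}$ is at most $\eta$. Then $\pi$ is within $\mathcal W$-distance $\alpha$ of a Gaussian law whose coordinates have variance at most 1.*

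*Proof.* Otherwise, take counterexamples $(\pi_n,S_n)$ with $\eta_n\to0$. Their second moments are bounded, so a subsequence converges in $\mathcal W$ to a law $\pi$ with second moments at most 1. On the ball, $e^{-t^\top S_nt/2}$ converges in $L^1$ to $\hat\pi$. The $S_n$ are bounded, since otherwise this limit would vanish. Thus $\hat\pi$ agrees with a Gaussian characteristic function near zero. Then $\pi$ has Gaussian moments and is Gaussian, which is a contradiction. ∎

*Proof of Theorem 3.* Take $\eta$ from Lemma 6. Choose $\beta$ with $\sqrt{2k\beta}\le\alpha\eta/4$, and take $K$ from Lemma 5. A small $\delta\le1/3$, depending only on $k,\alpha,\omega$, is fixed at the end. With a sufficiently large absolute constant $C_0$, put

$$n=\lceil1/\delta+\log_2d\rceil,\qquad N=(2d)^{C_0k^2K^2/\delta^2},\qquad p=\frac{\delta^{4n}}{16kN}.$$

Both $N$ and $1/p$ are polynomial in $d$.

*Step 1: spreading the rows.* Start with $V\sim\nu$ and the center $V^0=0$, and write $U=V-V^0$. Suppose that some row $a$ and some $|\theta|\le1$ satisfy $P(\theta\cdot U_a>\delta)>p$. Condition on this event, and add $\delta\theta$ to row $a$ of $V^0$. On the event, $|U_a-\delta\theta|^2\le|U_a|^2-\delta^2$. The procedure therefore stops after at most $k/\delta^2$ steps. It leaves a set of $\nu$-mass at least $p^{k/\delta^2}$, on which every row of $U$ is $(\delta,2p)$-spread.

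Apply Lemma 5 to $A=k^{-1}\mathbf EU^\top U$, with $U$ independent of all the variables in that lemma. Then $\mathbf E|U(X-D)|^2\le k\beta$. Let $\Sigma_j=\operatorname{Cov}(D_j|\mathcal B_j)$ and $Q=\sum_j\Sigma_j$. Since $\Sigma_j\preceq K\Pi_j$, we have $0\preceq Q\preceq KI$.

*Step 2: fixing the variances.* The matrix $Q$ takes finitely many values $Q_z$, with probabilities $p_z$. On the unit ball, consider the Gaussian process $v\mapsto\sum_z\sqrt{p_z}\,G_z\,v^\top Q_zv$. Its canonical distance is the $L^2$ distance between the variables $v^\top Qv$.

For symmetric $d\times d$ matrices, $\mathbf E\|\sum_zG_zM_z\|\le(2\ln(2d)\,\|\sum_zM_z^2\|)^{1/2}$ [Tropp, 2015, Theorem 4.1.1]. The process therefore has expected supremum at most $K\sqrt{2\ln(2d)}$. Sudakov's inequality bounds the logarithm of the covering number at scale $\delta$ by an absolute constant times $(\mathbf E\sup)^2/\delta^2$ [Vershynin, 2018, Theorem 7.4.1]. Hence the ball splits into at most $N^{1/k^2}$ parts of canonical diameter at most $\delta$.

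Classify the matrices $U$ by the parts containing the $k^2$ vectors $(U_a+U_b)/2$. There are at most $N$ classes. Those of probability below $1/(4N)$ have total probability at most $1/4$. Those on which the conditional mean of $|U(X-D)|^2$ exceeds $2k\beta$ have total probability at most $1/2$. Condition on a class of neither kind, and let $\mathcal S$ be the corresponding set of matrices $V$. Then

$$\nu(\mathcal S)\ge p^{k/\delta^2}/(4N)\ge d^{-C},$$

and each row of $U$ is now $(\delta,8Np)$-spread.

Fix a matrix $U^1$ in the class and put $S=U^1Q(U^1)^\top$. By polarization, each entry of $UQU^\top-S$ has $L^2$ norm at most $3\delta$.

*Step 3: the martingale estimate.* For $|v|\le1$, put

$$M(v)=\exp(iv\cdot D+v^\top Qv/2).$$

Let $\Delta_j$ be the function of Lemma 4 for the conditional law of $D_j$ given $\mathcal B_j$. Add the pairs $(D_j,\Sigma_j)$ to the exponent one at a time, conditioning on $\mathcal B_j$ at step $j$. This gives

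$$|\mathbf EM(v)-1|\le e^{K/2}\sum_j\mathbf E\Delta_j(\Pi_jv).$$

Let $W$ be any $(\delta,\delta^{4n})$-spread vector independent of the martingale. Apply Lemma 4 to each $\Pi_jW$, and use $\min(a^3,\sqrt\delta)\le a^2\delta^{1/6}$. We obtain

$$|\mathbf EM(W)-1|\le C_K\Big(\delta^{1/6}\,\mathbf E\sum_j|\Pi_jW|^2+d^24^{-n}\Big)\le C_K\delta^{1/6}. \tag{9}$$

*Step 4: concentration over inputs.* Fix $|t|_1\le1/2$. Let $W=U^\top t$, and let $W'$ be an independent copy. Both $W$ and $W-W'$ lie in the unit ball and are $(\delta,16kNp)$-spread, so (9) applies to both. Furthermore,

$$M(W)\overline{M(W')}=M(W-W')\,e^{W^\top QW'} .$$

Conditioning on $Q$ and $W'$ and using spreadness gives $\mathbf E|W^\top QW'|\le2K\delta$. Write $\mathbf E_W$ for the average over $W$ alone. Expanding the square now yields

$$\mathbf E\,|\mathbf E_WM(W)-1|^2\le C_K\delta^{1/6}.$$

By Step 2, $\mathbf E|W^\top QW-t^\top St|\le\delta$. Both quadratic forms lie in $[0,K]$, so

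$$\mathbf E\big|\mathbf E_We^{iW\cdot D}-e^{-t^\top St/2}\big|\le C_K\delta^{1/12}.$$

Let $\pi_x$ be the law of $Ux$. Replacing $D$ by $X$ gives

$$\mathbf E\big|\hat\pi_X(t)-e^{-t^\top St/2}\big|\le\sqrt{2k\beta}+C_K\delta^{1/12}\le\alpha\eta/2$$

for small $\delta$. Average over $t$ and apply Markov's inequality. The condition on $\hat\pi_X$ in Lemma 6 then holds with probability at least $1-\alpha/2$.

The second moment of coordinate $a$ under $\pi_x$ is $x^\top A_ax$, where $A_a=\mathbf EU_aU_a^\top$. This matrix has trace at most 1 and norm at most $\delta^2+\delta^{4n}\le\delta$. Choose $\delta$ so that also $\omega(\delta)\le\min(\eta,\alpha/(2k))$. By (D2), all these moments are at most $1+\eta$ with probability at least $1-\alpha/2$. Lemma 6 finishes the proof, because $Vx$ is a translate of $Ux$. ∎

## 8 Proofs of Theorems 1 and 2

### 8.1 Reduction to Finitely Many Units

**Lemma 7.** *For all $L$ and $\alpha>0$ there are $k$ and a finite set $\mathcal G$ of functions on $\mathbb R^k$, each satisfying*

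$$\Gamma(0)=0,\qquad|\Gamma(z)-\Gamma(z')|\le|z-z'|_1/k, \tag{10}$$

*with the following property. If $\mathbf EXX^\top\preceq I$ and $f\in B\mathcal N_L$, then $\|f(X)-f(0)\|_2\le B$, and*

$$\mathbf E|f(X)-f(0)-B\,\Gamma(VX)|\le B\alpha$$

*for some $\Gamma\in\mathcal G$ and some $k\times d$ matrix $V$ with rows of norm at most 1.*

*Moreover, for each $\eta>0$ there is a set $\mathcal F\subset B\mathcal N_L$ of size $e^{O(d)}$, independent of $X$, such that every $f\in B\mathcal N_L$ has an $\tilde f\in\mathcal F$ with $\mathbf E|P_f(X)-P_{\tilde f}(X)|\le\eta$.*

*Proof.* Fix an integer $m$. Let $\mathcal G_1$ consist of the identity of $\mathbb R$. Let $\mathcal G_{\ell+1}$ consist of the functions

$$(z^1,\dots,z^m)\mapsto\frac1m\sum_j\rho_j(\Gamma_j(z^j)),$$

where $\Gamma_j\in\mathcal G_\ell$ and $\rho_j$ is 1-Lipschitz with $\rho_j(0)=0$. Members of $\mathcal G_L$ satisfy (10) with $k=m^{L-1}$, and $x\mapsto\Gamma(Vx)$ belongs to $\mathcal N_L$.

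Write $\bar g=g-g(0)$. For $g\in\mathcal N_{\ell+1}$, the function $\bar g$ is a convex combination of functions $\rho_j(\bar g_j)$, with $g_j\in\mathcal N_\ell$ and $\rho_j$ as above. By induction, $\|\bar g(X)\|_2\le1$. An average of $m$ terms, drawn independently according to the convex weights, has expected squared $L^2$ error at most $1/m$. Fix a draw achieving this bound, and approximate each selected $\bar g_j$ inductively. At depth $L$ this gives $\Gamma\in\mathcal G_L$ and $V$ with $L^2$ error at most $(L-1)/\sqrt m$. Choose $m$ so that this is at most $\alpha/2$.

By the Arzelà–Ascoli theorem, $\mathcal G_L$ is totally bounded in the norm $\sup_z|\Gamma(z)|/(1+|z|^2)$. Since $\mathbf E|VX|^2\le k$, a finite net $\mathcal G\subset\mathcal G_L$ of radius $\alpha/(2k+2)$ proves the first assertion.

For $\mathcal F$, take the functions $b+B\Gamma(Vx)$ with $\Gamma\in\mathcal G$, with the rows of $V$ in an $\alpha$-net of the unit ball, and with $b$ in an $\alpha$-grid of $[-b_0,b_0]$ containing the endpoints. If $|f(0)|\le b_0$, one of them is within $(2B+1)\alpha$ of $f$ in $L^1$. Otherwise, use the nearer endpoint. By Chebyshev's inequality, both posteriors are then close in $L^1$ to the same constant, 0 or 1, when $b_0$ is large. Taking $\alpha$ small and $b_0$ large proves the second assertion. ∎

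### 8.2 Disagreement Forces Entropy

Call $q$ an *upper mass* of a law $\pi$ on $\mathbb R$ at the level $a$ if $\pi((a,\infty))\le q\le\pi([a,\infty))$.

**Lemma 8.** *Let $F:\mathbb R^k\to\mathbb R$ be $B$-Lipschitz, and let $\pi$ be within $\mathcal W$-distance $\Delta$ of the law of $F(G)$. Every upper mass $q$ of $\pi$ at the level $a$ satisfies*

$$2q(1-q)\le\lambda^*\Big(\int h\,d\pi+|a|+\Delta+\sqrt\Delta\Big)+2\sqrt\Delta .$$

*Proof.* First let $\Delta=a=0$. We may assume that $q=\Phi(z)$ for a real $z$, where $\Phi$ is the normal distribution function. The Gaussian isoperimetric inequality says that the $r$-neighborhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+r)$ [Ledoux, 2001]. Apply it to $\{F\ge0\}$ and to $\{F\le0\}$. For $t>0$ we obtain

$$P(|F(G)|\le t)\ge\Phi(z+t/B)+\Phi(-z+t/B)-1=P(|B(G_1+z)|\le t).$$

Since $h$ is even and decreases with $|t|$,

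$$\mathbf Eh(F(G))\ge\mathbf Eh(B(G_1+z))=e^{-z^2/2}\,\mathbf E[h(BG_1)\cosh(zG_1)]\ge\frac{e^{-z^2/2}}{2\lambda^*}.$$

The square $[-|z|,|z|]^2$ contains the disc of radius $|z|$. Comparing their Gaussian measures gives $(2q-1)^2\ge1-e^{-z^2/2}$, that is, $4q(1-q)\le e^{-z^2/2}$. This proves the special case.

In general, an optimal coupling and Markov's inequality give

$$P(F(G)>a+\sqrt\Delta)-\sqrt\Delta\le q\le P(F(G)\ge a-\sqrt\Delta)+\sqrt\Delta .$$

Thus $q$ is within $\sqrt\Delta$ of an upper mass of $F(G)$ at some level $a'$ with $|a'-a|\le\sqrt\Delta$. Apply the special case to $F-a'$, and use that $h$ is 1-Lipschitz and $2q(1-q)$ is 2-Lipschitz. ∎

**Lemma 9.** *For all $L,B,\omega,\varepsilon$ there is $C$ with the following property. Let $X$ be $\omega$-diffuse in $\mathbb R^d$, and let $\nu$ be a finitely supported law on $B\mathcal N_L$. There are a set $\mathcal S$ with $\nu(\mathcal S)\ge d^{-C}$ and a function $r\ge0$ with $\mathbf Er(X)\le\varepsilon$, such that the law $\pi_x$ of $f(x)$ under $f\sim\nu(\cdot|\mathcal S)$ satisfies*

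$$2q(1-q)\le\lambda^*\int h\,d\pi_x+\lambda^*|a|+r(x) \tag{11}$$

*for every $x$, every $|a|\le1$, and every upper mass $q$ of $\pi_x$ at the level $a$.*

*Proof.* Take a small $\alpha$ and a large $b_0$. Assign to each $f$ in the support a pair $(\Gamma,V)$ from Lemma 7. Divide $\mathbb R$ into the two half-lines outside $[-b_0,b_0]$ and finitely many intervals of length at most $\alpha$. Group the networks by $\Gamma$ and by the piece containing $f(0)$. The number of groups does not depend on $d$. Condition on a heaviest group.

If its piece is a half-line, let $\mathcal S$ be the whole group. Let $r(x)$ be twice the probability over $f$ that $|f(x)-f(0)|\ge b_0-1$. Then $2q(1-q)\le r(x)$ at every level in $[-1,1]$. Also $\mathbf Er(X)\le2B^2/(b_0-1)^2\le\varepsilon$.

Otherwise, let $b$ be a point of the interval. Apply Theorem 3 to the law of $V$, and let $\mathcal S$ consist of the networks whose matrices are retained. For a nonexceptional $x$, let $N(m_x,S_x)$ be the approximating Gaussian law. The rows of $S_x^{1/2}$ have norm at most 1. By (10), the function

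$$F(z)=b+B\,\Gamma(m_x+S_x^{1/2}z)$$

is therefore $B$-Lipschitz. The distance from $\pi_x$ to the law of $F(G)$ is at most

$$\Delta(x)=\alpha+B\alpha+\mathbf E_f|f(x)-f(0)-B\,\Gamma(Vx)|,$$

and $\mathbf E\Delta(X)\le(1+2B)\alpha$. Lemma 8 gives (11) with $r=\lambda^*(\Delta+\sqrt\Delta)+2\sqrt\Delta$. Put $r=1$ on the exceptional set. For small $\alpha$, $\mathbf Er(X)\le\varepsilon$. ∎

### 8.3 Counting and Learning

*Proof of Theorem 2.* Apply Lemma 9, with $\varepsilon/2$, to the uniform law on $f_1,\dots,f_m$. Let $N=|\mathcal S|\ge md^{-C}$, and let $\bar H$ be the mean entropy over $\mathcal S$. Take $a=0$ and $q=\pi_x((0,\infty))$ in (11), and integrate over $x$. The mean disagreement over all ordered pairs in $\mathcal S$ is then at most $\lambda^*\bar H+\varepsilon/2$.

If $N\ge2$, the mean over distinct pairs exceeds $\lambda^*\bar H+\varepsilon$ by hypothesis. The two means differ by at most $1/N$. Thus $N\le\max(1,2/\varepsilon)$, and $m$ is polynomial in $d$. ∎

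*Proof of Theorem 1.* Parts 2 and 3 were proved in section 5. For part 1, it suffices to take $\lambda=\lambda^*$ and to show that the algorithm of section 3 has accuracy $9\varepsilon$.

*Approximation.* The entropy of a binary law is uniformly continuous in its parameter. We can therefore choose $\eta$ in Lemma 7 so small that

$$P\Big(|P_f(X)-P_{\tilde f}(X)|\ge\frac1{1+e^{-\tau}}-\frac12\Big)+\lambda^*|H(f)-H(\tilde f)|\le\varepsilon .$$

Outside the event in this display, a rule $c$ disagrees with $\operatorname{sign}f(x)$ with probability at most $\ell(c(x),\tilde f(x))$. Hence, for every $f\in B\mathcal N_L$ and every committee $c$,

$$R(c)\le R(f)+\lambda^*H(f)+\Xi(c,\tilde f)+\varepsilon . \tag{12}$$

*Existence of a short list.* Apply Lemma 9 to any law $\nu$ on $\mathcal F$. Against $\pi_x$, the best action has expected cost

$$\min\big\{\tfrac12,\ 1-\pi_x((\tau,\infty)),\ \pi_x([-\tau,\infty))\big\}.$$

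This is at most $2q(1-q)$ for an upper mass $q$ at some level in $[-\tau,\tau]$. Indeed, take $q=\pi_x((\tau,\infty))$ if that number is at least $1/2$. Take $q=\pi_x([-\tau,\infty))$ if that number is at most $1/2$. Otherwise take $q=1/2$. By (11), the best cost is at most $\lambda^*\int h\,d\pi_x+\varepsilon+r(x)$.

Draw the $t$ members of a committee independently from $\nu(\cdot|\mathcal S)$. At each $x$, the empirical mean costs of the actions $+$ and $-$ are unbiased and have standard deviation at most $1/(2\sqrt t)$. The committee's expected excess cost is thus at most $1/\sqrt t\le\varepsilon$. Consequently, for some committee $c$, the mean of $\Xi(c,f)$ under $\nu(\cdot|\mathcal S)$ is at most $3\varepsilon$. Since $\Xi\ge-\lambda^*$, Markov's inequality gives

$$\nu\{f:\Xi(c,f)\le4\varepsilon\}\ge\frac{\varepsilon}{4\varepsilon+\lambda^*}\,d^{-C}.$$

Remove these networks from $\mathcal F$, and repeat with the uniform law on those that remain. Since $\ln|\mathcal F|=O(d)$, the process ends after $d^{O(1)}$ rounds. It produces a list in which every $f\in\mathcal F$ has a committee with $\Xi(c,f)\le4\varepsilon$.

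*Estimation.* There are $e^{O(d)}$ pairs $(c,f)$, and the integrand in (4) is bounded. By Hoeffding's inequality, $u=O(d)$ examples ensure that $|\hat\Xi-\Xi|\le\varepsilon$ for all pairs, with probability at least $1-\varepsilon$. On this event the list just constructed is feasible in step 2, so the algorithm's list has length $m\le d^{O(1)}$. Moreover, every $\tilde f\in\mathcal F$ has a committee in the algorithm's list with $\Xi(c,\tilde f)\le6\varepsilon$. By (12), the best listed committee has error at most $\inf_f\{R(f)+\lambda^*H(f)\}+7\varepsilon$.

The labeled sample is independent of the list. Empirical error minimization over $m$ rules has expected excess error at most $\sqrt{\ln m/(2l)}$, which is at most $\varepsilon$ for $l=O(\log d)$. The failure event adds at most $\varepsilon$. The total is $9\varepsilon$, and replacing $\varepsilon$ by $\varepsilon/9$ proves (2). ∎
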